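\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title[Labels Determine the Geometry of Noisy Point Clouds]{Labels Determine the Geometry of Noisy Point Clouds: Identifiability and Optimal Rates at a Fixed Noise Level}
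\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph-based methods learn from distances between data points, and noise corrupts those distances. We consider points on an unknown $m$-dimensional manifold, perturbed by centered, nondegenerate noise orthogonal to it. The law of the noise is unknown and may vary from point to point with no regularity. Its size is any fixed number below the reach. We ask whether the hidden distances can be recovered, and at what cost. Unlabeled data do not suffice, however many there are. We prove that a single noisy binary label removes the ambiguity in every dimension: if the class probability is a generic function of the hidden point, then the law of the labeled data determines the manifold. We then find the minimax mean squared error for the hidden distances, given $n$ points of which $J$ are labeled. For manifolds of smoothness $k\ge3$ and dimension $m\ge 3$ it is of order $J^{-1}+n^{-(2k-2)/(2k+m-4)}$. The second term becomes $(\log n)/n$ for surfaces and $1/n$ for curves. The upper bound also holds for the hidden points and for the Laplace--Beltrami eigenvalues.
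\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and Background}
Much of the theory of graph-based learning assumes that the data lie exactly on a manifold. Garc\'ia Trillos, Sanz-Alonso and Yang \cite{GSY} relaxed this assumption by adding noise that is centered, orthogonal to the manifold, bounded by $\sigma$, and of unknown law. They asked how to approximate the distances between the unperturbed points, and whether the global geometry of the manifold can be recovered. They showed that local averaging reduces the error in short distances from $\sigma$ to $\sigma^{3/2}$, and they deduced bounds for the spectrum of a graph Laplacian. These bounds do not tend to zero as the sample grows.

In their experiments the averaging radius is tuned with a few class labels, and their closing remark proposes a broader program: to use labels in order to learn the geometry itself. This reverses the usual logic of semi-supervised learning, in which unlabeled points supply the geometry and labels supply only a function on it. The aim of this paper is to show that the proposal answers both of the original questions. We prove that:
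\begin{enumerate}[(i)]
\item One generic label identifies the manifold, in every dimension and codimension and at every noise level below the reach.
\item At a fixed noise level, the hidden points, their distances and the spectrum can be estimated consistently. The part of the error due to having only $J$ labels is $J^{-1/2}$ in every dimension.
\item Without labels, consistent estimation is impossible. With labels, our rate for the hidden distances is optimal jointly in the numbers of labeled and unlabeled points.
\end{enumerate}

\subsection{Framework}
Let $(x_i,z_i,L_i)$, $1\le i\le n$, be independent copies of $(X,Z,L)$, where $X$ lies on an unknown manifold $\M\subset\R^d$, $Z$ is noise and $L$ is a label. Put $Y=X+Z$. We observe
\[
y_i=x_i+z_i\quad(1\le i\le n),\qquad L_i\quad (1\le i\le J).
\]
Under the assumptions below, $x_i$ is the point $\pi_\M(y_i)$ of $\M$ nearest to $y_i$. The hidden similarity $\delta_{\mathcal X_n}(i,j)=|x_i-x_j|$ is therefore the restriction to the sample of
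\[
\delta_\M(y,\tilde y):=|\pi_\M(y)-\pi_\M(\tilde y)|.
\]
We measure the error of a similarity function $\hat\delta:\R^d\times\R^d\to\R$ built from the data by
\[
\err(\hat\delta)^2:=\iint\big(\hat\delta(y,\tilde y)-\delta_\M(y,\tilde y)\big)^2\,dP_Y(y)\,dP_Y(\tilde y),
\]
where $P_Y$ is the law of $Y$.

We write $\Lambda_\ell(\M)$ for the $\ell$-th Laplace--Beltrami eigenvalue of $\M$. As in \cite{GSY}, a similarity $\delta$ on the sample defines a graph $\Gamma_{\delta,\veps}$ with weights $\frac{2(m+2)}{\alpha_m\veps^{m+2}n}\mathbf 1\{\delta(i,j)<\veps\}$, where $\alpha_m$ is the volume of the unit ball of $\R^m$. The $\ell$-th eigenvalue of its unnormalized Laplacian is $\lambda_\ell(\Gamma_{\delta,\veps})$. Finally, $\cC^k=C^{k-1,1}$ is the space of functions whose derivatives of order less than $k$ are bounded and Lipschitz.

\subsection{Main Results}
We begin with conditions on the manifold, the noise and the label.

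\begin{assumption}\label{as:1}
$\M\subset\R^d$ is a compact $\cC^3$ submanifold without boundary, of dimension $1\le m<d$ and reach at least $R$. The point $X$ has a density $p$ on $\M$ that is bounded above and below by positive constants.
\end{assumption}

\begin{assumption}\label{as:2}
There are $\sigma<R$ and $s>0$ such that, almost surely, $Z\in T_X\M^\perp$, $|Z|\le\sigma$, and
\[
\E[Z\mid X]=0,\qquad \E[\ip{Z}{e}^2\mid X]\ge s^2|e|^2\quad\text{for all } e\in T_X\M^\perp .
\]
\end{assumption}

This is the noise model of \cite{GSY,AL}, with a lower bound on the covariance added. The law of $Z$ given $X=x$ may be skewed or discrete, and it need only be measurable in $x$.

\begin{assumption}\label{as:3}
$L\in[0,1]$ and $\E[L\mid X,Z]=f(X)$, where $f\in\cC^3(\M)$ has only nondegenerate critical points and takes different values at different local maxima.
\end{assumption}

The main example is a binary label with unknown class probability $f$. The condition on the critical points is open and dense for the $C^2$ topology.

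\begin{theorem}\label{thm:id}
Consider two models that satisfy Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} with the same bounds $\sigma<R$. If they give the same law to $(Y,L)$, then they have the same manifold. Consequently they have the same hidden points, sampling density, noise law and function $f$.
\end{theorem}

\begin{remark}\label{rem:idea}
The following heuristic guides the proof. For a flat hypersurface with uniform density and noise variance $s^2$, a normal displacement $u$ keeps the noise centered to first order exactly when $u+s^2\Delta u=0$. Ambiguity is thus a resonance between $s^{-2}$ and the spectrum. Now reweight the data by $e^{\tau\E[L\mid Y]}$. The noise stays centered, while the density of $X$ is multiplied by $e^{\tau f}$. The Laplacian with this weight has one eigenvalue near zero for each local maximum of $f$, and all the others are at least $c\tau$. For large $\tau$, the number $s^{-2}$ falls in the gap.
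\end{remark}

For quantitative results fix $d,m,\sigma,R$, an integer $k\ge3$ and $B\ge1$. Let $\cP$ be the class of models that satisfy Assumptions \ref{as:1}--\ref{as:3} and the following bounds.
\begin{enumerate}[(a)]
\item $\M$ lies in the ball of radius $B$ about the origin. Around each $x\in\M$, it is the graph of a map of $\cC^k$ norm at most $B$ over the ball of radius $1/B$ in $T_x\M$.
\item $1/B\le p\le B$ and $s\ge 1/B$.
\item $f$ has an extension to $\R^d$ of $\cC^3$ norm at most $B$, and $|\nabla f|+|\det\nabla^2f|\ge1/B$ on $\M$. Its values at different local maxima differ by at least $1/B$.
\end{enumerate}
For $n\ge2$ define
\[
r_n^2:=\begin{cases}1/n,&m=1,\\ (\log n)/n,&m=2,\\ n^{-(2k-2)/(2k+m-4)},&m\ge3.\end{cases}
\]

\begin{theorem}\label{thm:up}
For $1\le J\le n$ there is an estimator $\hat\M$ such that, with $\hat x_i=\pi_{\hat\M}(y_i)$ and for every model in $\cP$,
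\begin{align*}
\E\Big[\frac1n\sum_{i=1}^n|\hat x_i-x_i|^2+\err(\delta_{\hat\M})^2\Big]&\le C\Big(\frac1J+r_n^2\Big),\\
\E\big|\Lambda_\ell(\hat\M)-\Lambda_\ell(\M)\big|^2&\le C_\ell\Big(\frac1J+r_n^2\Big)\qquad\text{for every }\ell .
\end{align*}
Moreover, $\eta:=\max_{i,j}\big||\hat x_i-\hat x_j|-|x_i-x_j|\big|$ satisfies $\E\eta^2\le C(J^{-1}+r_n^2)^{(2k-2)/(2k-2+m)}$. Here $C$ depends only on $\cP$, and $C_\ell$ only on $\cP$ and $\ell$.
\end{theorem}

\begin{remark}
Let $\hat\delta(i,j)=|\hat x_i-\hat x_j|$ and $\veps>\eta$. Comparing the weights edge by edge, as in \cite[Section 3]{GSY}, gives
\[
\Big(1-\frac\eta\veps\Big)^{m+2}\lambda_\ell(\Gamma_{\delta_{\mathcal X_n},\veps-\eta})\le\lambda_\ell(\Gamma_{\hat\delta,\veps})\le\Big(1+\frac\eta\veps\Big)^{m+2}\lambda_\ell(\Gamma_{\delta_{\mathcal X_n},\veps+\eta}).
\]
Hence eigenvalue convergence theorems for clean graphs, such as those of \cite{GGHS}, carry over to the denoised graph at fixed $\sigma$. It is enough that $J\to\infty$, at any speed, and that $\veps\to0$ slowly enough.
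\end{remark}

Our last result shows that labels are necessary and that neither term of the rate can be improved.

\begin{theorem}\label{thm:low}
Let $d>m\ge1$, $k\ge3$ and $0<\sigma<R$ be arbitrary, and let $B$ be large enough. There is $c>0$ such that the following hold for all $n\ge 2$ and $0\le J\le n$.
\begin{enumerate}[(i)]
\item Two models in $\cP$ give the same law to $Y$ and have different hidden similarities.
\item $\displaystyle\inf_{\hat\delta}\sup_{\cP}\E\err(\hat\delta)^2\ge c\Big(\frac1{J+1}+r_n^2\Big)$.
\item If $m\ge2$, then $\displaystyle\inf_{\hat\Lambda}\sup_\cP\E|\hat\Lambda-\Lambda_\ell(\M)|^2\ge\frac c{J+1}$ for some $\ell$ independent of $n$ and $J$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m\ge3$ the two kinds of data play different roles. Unlabeled points alone leave a constant error, and $J$ labeled points alone give the nonparametric error $r_J$. Together they give $J^{-1/2}$ once $n\gtrsim J^{(2k+m-4)/(2k-2)}$. The reason is that unlabeled data determine the manifold up to finitely many parameters, and labels are needed only for those.
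\end{remark}

\begin{remark}
Theorem \ref{thm:id} fails if $f$ is only required to be nonconstant on every open set. Take the product of each model in Theorem \ref{thm:low}(i) with an independent noisy circle, and use a label that depends only on the hidden point of the circle. The two products give the same law to $(Y,L)$.
\end{remark}

\subsection{Related and Future Work}
For centered orthogonal noise of unknown law, the bounds of \cite{GSY,AL} contain a term that does not vanish at fixed $\sigma$, and those of \cite{PS} require $\sigma\to0$ with $n$. Consistency at a fixed noise level is known when the noise has more structure: uniform on normal fibers or on a tube \cite{GPVW,AS}, Gaussian \cite{FILN}, or independent of the signal and split into independent blocks \cite{CGL}. Ageev and Aizenbud \cite{AA} bound the effect of bounded perturbations on the eigenvalues and eigenvectors of graph Laplacians, and apply this after denoising data that are uniform on a tube. The proof of Theorem \ref{thm:up} supplies such a denoiser when the noise law is unknown.

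Regression functions of the form $f\circ\pi_\M$ have been studied with prediction as the main goal. Kereta, Klock and Naumova \cite{KKN} and Wu and Maggioni \cite{WM1} treat curves with monotone or coarsely monotone $f$, and learn local geometry by slicing the data according to the response. Manifolds of higher dimension appear in \cite{CK,KHTM} and, with vector-valued responses allowed, in \cite{WM2}. These are the closest precedents for our use of labels. When $m\ge2$, a level set of a scalar $f$ does not localize the hidden point, and under Assumption \ref{as:2} the function $f\circ\pi_\M$ may be observable only on a Lebesgue null set. We know of no earlier identifiability theorem in this setting, and of no earlier minimax rate for the geometry in terms of both $J$ and $n$. For the opposite direction, in which geometry assists regression, see \cite{MJN}.

Several ideas that we use are classical. The condition $\E[Z\mid X]=0$ says that $\M$ is a principal manifold in the sense of Hastie and Stuetzle \cite{HS}. Duchamp and Stuetzle showed that planar principal curves need not be unique \cite{DS1}, and Theorem \ref{thm:low}(i) is a version of their observation in every dimension. They also computed the second variation of the mean squared distance for curves \cite{DS2}; up to sign, this variation is the form $a$ of Section \ref{sec:dist}. Lemma \ref{lem:tilt} is an elementary form of the harmonic approximation for Witten's Laplacian \cite{Wit}, and we use it in the manner of a Carleman estimate. That an auxiliary variable can restore identifiability is a theme of nonlinear independent component analysis \cite{HST}.

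Our constants come from a compactness argument, so their dependence on $d$, $\sigma$ and $s$ is not explicit. The estimator searches over a class of manifolds, and we do not claim that it is computationally efficient. Nor do we claim optimality of the bound on $\eta$, or of the term $r_n^2$ for eigenvalues. These points, and the case of deterministic class labels, remain open.

\subsection{Outline}
Section \ref{sec:id} proves Theorem \ref{thm:id}. Section \ref{sec:dist} constructs an estimator that is optimal near a given model, and Section \ref{sec:global} deduces Theorem \ref{thm:up}. Section \ref{sec:low} proves Theorem \ref{thm:low}. A sampling lemma is proved in the Appendix.

\section{Identifiability}\label{sec:id}
After some preliminaries, we compare two models that explain the same data. We show that they agree near the maximum of $f$, and then extend the agreement downward through the level sets.

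\subsection{Geometric Preliminaries}
\subsubsection{Basic Notation}
We write $\Pi_x$ for the orthogonal projection onto $T_x\M$; it is a Lipschitz function of $x\in\M$. Where the nearest point is not unique, $\pi=\pi_\M$ denotes a Borel choice. The letters $c,C$ denote positive constants that may change from line to line.

\subsubsection{The Reach}
We use the following standard facts \cite{Fed}. For $x,q\in\M$,
\begin{equation}\label{eq:fed}
|(I-\Pi_x)(q-x)|\le|q-x|^2/(2R).
\end{equation}
Expanding the square, it follows that for $z\in T_x\M^\perp$ with $|z|\le\sigma$,
\begin{equation}\label{eq:growth}
|x+z-q|^2\ge|z|^2+(1-\sigma/R)\,|q-x|^2 .
\end{equation}
In particular $\pi(x+z)=x$. On any tube around $\M$ of radius less than $R$, the map $\pi$ is Lipschitz and $C^1$, and
\begin{equation}\label{eq:dpi}
\|d\pi(y)-\Pi_{\pi(y)}\|\le C\dist(y,\M).
\end{equation}

\subsubsection{Morse Charts and Exponential Weights}
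Near a nondegenerate critical point of $f\in\cC^3$ there is a bi-Lipschitz chart in which $f=\mathrm{const}\pm a_1^2\pm\dots\pm a_m^2$. Indeed, Taylor's formula gives $f(a)=f(0)+a^\top S(a)a$ with $S$ Lipschitz. One has $S(a)=Q(a)^\top S(0)Q(a)$ with $Q$ Lipschitz and $Q(0)=I$, and the chart is $a\mapsto Q(a)a$ followed by a linear map. At a local maximum, we call the set $\{|a|<\rho\}$ in this chart the \emph{Morse disc} of radius $\rho$.

\begin{lemma}\label{lem:tilt}
Let $f\in\cC^3(\M)$ have only nondegenerate critical points, let $t\in\R$ not be a critical value, and put $\Omega=\{f>t\}$. Around the local maxima $\zeta_j\in\Omega$ fix disjoint Morse discs $D_j\subset\Omega$, and $C^1$ cutoffs $\chi_j$ that are compactly supported in $D_j$ and equal to $1$ near $\zeta_j$. Let $\mu$ have a density between two positive constants, and put $d\mu_\tau=e^{\tau f}d\mu$. Then for all $\tau\ge\tau_0$ and all Lipschitz $v$,
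\[
\int_\Omega v^2\,d\mu_\tau\le\frac C\tau\int_\Omega|\nabla v|^2\,d\mu_\tau+C\sum_j\frac1{\mu_\tau(D_j)}\Big(\int\chi_jv\,d\mu_\tau\Big)^2 .
\]
The constants $C,\tau_0$ do not depend on $v$ or $\tau$, and depend on $\mu$ only through its density bounds.
\end{lemma}

\begin{proof}
Complete the $\chi_j$ to a finite Lipschitz partition of unity on $\{f\ge t\}$. We may assume that each new member is supported either in a chart where $f=a_1$, or in a Morse chart contained in $\Omega$ where $a_1^2$ has a plus sign. For a compactly supported Lipschitz function $g$ on $\R$,
\[
\int_t^\infty e^{\tau a}g^2\le\frac4{\tau^2}\int_t^\infty e^{\tau a}g'^2,\qquad \int_\R e^{\tau a^2}g^2\le\frac1{2\tau}\int_\R e^{\tau a^2}g'^2 .
\]
The first inequality follows from $\tau\int_t^\infty e^{\tau a}g^2\le-2\int_t^\infty e^{\tau a}gg'$. The second follows from the identity $\int e^{\tau a^2}(g'+2\tau ag)^2=\int e^{\tau a^2}(g'^2-2\tau g^2)$. Apply them in the variable $a_1$ to $g=\chi v$, where $\chi$ is a new member. For $\tau\ge1$ we get $\int_\Omega g^2d\mu_\tau\le C\tau^{-1}\int_\Omega|\nabla g|^2d\mu_\tau$.

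For $g=\chi_jv$, the Gaussian Poincar\'e inequality in the Morse chart gives a number $\bar g$ with $\int_{D_j}(g-\bar g)^2d\mu_\tau\le C\tau^{-1}\int|\nabla g|^2d\mu_\tau$. The left side is smallest when $\bar g$ is the $\mu_\tau$-mean of $g$ on $D_j$, and it then equals $\int g^2d\mu_\tau-(\int g\,d\mu_\tau)^2/\mu_\tau(D_j)$.

Finally, sum over the partition, use $|\nabla(\chi v)|^2\le C(|\nabla v|^2+v^2)$, and absorb the term $C\tau^{-1}\int_\Omega v^2d\mu_\tau$.
\end{proof}

\subsection{Two Explanations of the Same Data}
Take two models as in Theorem \ref{thm:id}, and mark the objects of the second with primes. We realize both on the space of $(Y,L)$ by setting $X=\pi(Y)$, $X'=\pi'(Y)$, $Z=Y-X$ and $Z'=Y-X'$. Then, almost surely,
\[
F:=\E[L\mid Y]=f(X)=f'(X').
\]
On the event $\{F>\operatorname{ess\,sup}F-\rho^2\}$, the point $X$ is within $C\rho$ of the unique global maximizer of $f$. By Assumption \ref{as:2}, exactly $m$ eigenvalues of the covariance of $Y$ given this event tend to zero with $\rho$. The same holds for $m'$, so $m=m'$.

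Our goal is to show that $W:=X'-X=Z-Z'$ vanishes. For $x\in\M$ and $x'\in\M'$ put
\[
U(x):=\pi'(x)-x,\qquad U'(x'):=\pi(x')-x',\qquad \theta(x):=\|\Pi_x-\Pi'_{\pi'(x)}\| .
\]
A \emph{common weight} is a bounded random variable $G\ge0$ that is almost surely equal both to a function of $X$ and to a function of $X'$. The role of the label is to supply common weights, namely the functions of $F$.

\begin{lemma}\label{lem:energy}
For every common weight $G$,
\[
\E[G|W|^2]\le C\,\E\big[G\big(|U(X)|^2+|U'(X')|^2\big)\big],
\]
where $C$ depends only on $\sigma/R$.
\end{lemma}

\begin{proof}
Write $U=U(X)$, $U'=U'(X')$ and $c=1-\sigma/R$. Apply \eqref{eq:growth} on $\M$ with $q=X'+U'$, and on $\M'$ with $q=X+U$:
\[
|Z'-U'|^2\ge|Z|^2+c|W+U'|^2,\qquad |Z-U|^2\ge|Z'|^2+c|W-U|^2 .
\]
Add these inequalities, multiply by $G$ and take expectations. The terms $|Z|^2$ and $|Z'|^2$ cancel, and $\E[G\ip ZU]=\E[G\ip{Z'}{U'}]=0$ because $G$ is common. Thus $c\,\E[G|W-U|^2]\le\E[G(|U|^2+|U'|^2)]$, which gives the claim.
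\end{proof}

\begin{lemma}\label{lem:angle}
Almost surely, $|U(X)|^2+\theta(X)^2\le C\,\E[|W|^2\mid X]$. Moreover, the Lipschitz function $v:=|U|=\dist(\cdot,\M')$ on $\M$ satisfies $|\nabla v|\le\theta$ almost everywhere.
\end{lemma}

\begin{proof}
Since $X'\in\M'$, we have $|U(X)|\le|W|$ and hence $|\pi'(X)-X'|\le2|W|$. Let $\Pi'=\Pi'_{\pi'(X)}$. From $Z=Z'+W$ and $\Pi'_{X'}Z'=0$ we obtain
\[
|\Pi'Z|\le|W|+\sigma\|\Pi'-\Pi'_{X'}\|\le C|W|.
\]
On the other hand, Assumption \ref{as:2} gives $\E[|\Pi'Z|^2\mid X]\ge s^2\|(I-\Pi_X)\Pi'\|^2$. The last norm equals $\theta(X)$, because the two projections have the same rank.

Now let $v$ be differentiable at $x$. If $v(x)=0$, then $\nabla v(x)=0$. Otherwise, $v\le|\cdot-\pi'(x)|$ with equality at $x$, so $\nabla v(x)=-\Pi_xU(x)/|U(x)|$. Since $\Pi'_{\pi'(x)}U(x)=0$, this vector has norm at most $\theta(x)$.
\end{proof}

The same statements hold with the two models exchanged, and we write $v'=|U'|$. Neither lemma requires the manifolds to be close.

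\subsection{Agreement Near a Local Maximum}
\begin{lemma}\label{lem:anchor}
Let $D_\rho$ and $D'_\rho$ be the Morse discs around local maxima $x_*$ of $f$ and $x_*'$ of $f'$. Suppose that, for all small $\rho$, the events $\{X\in D_\rho\}$ and $\{X'\in D'_\rho\}$ coincide almost surely. Then $v$ vanishes near $x_*$ and $v'$ vanishes near $x_*'$.
\end{lemma}

\begin{proof}
Let $\E_\rho$ be expectation given this event, whose indicator is a common weight. Then $\E_\rho W=\E_\rho Z-\E_\rho Z'=0$. Letting $\rho\to0$ shows that $x_*=x_*'$. So, on the event, $X$, $X'$ and $\pi'(X)$ are all within $C\rho$ of $x_*$.

By \eqref{eq:dpi}, $|dU|\le C(\theta+|U|)$ on $D_\rho$. Put $\bar U=\E_\rho U(X)$. The Poincar\'e inequality on a ball and Lemma \ref{lem:angle} give
\[
\E_\rho|U(X)-\bar U|^2\le C\rho^2\,\E_\rho|W|^2 .
\]
We bound the two components of $\bar U$ relative to $\Pi_*=\Pi'_{x_*}$. The vector $U(X)$ is normal to $\M'$ at $\pi'(X)$, so $|\Pi_*U(X)|\le C\rho|W|$. Also $\bar U=\E_\rho[U(X)-W]=\E_\rho[\pi'(X)-X']$. The vector $\pi'(X)-X'$ is a chord of $\M'$ near $x_*$, so \eqref{eq:fed} gives $|(I-\Pi_*)(\pi'(X)-X')|\le C\rho|W|$. Hence $|\bar U|\le C\rho\,\E_\rho|W|$, and therefore
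\[
\E_\rho|U(X)|^2\le C\rho^2\,\E_\rho|W|^2 .
\]
The same bound holds for $U'(X')$, and Lemma \ref{lem:energy} yields $\E_\rho|W|^2\le C\rho^2\E_\rho|W|^2$. For small $\rho$ this forces $W=0$ on the event. By continuity, $v=0$ on $D_\rho$ and $v'=0$ on $D'_\rho$.
\end{proof}

\subsection{Propagation Through the Level Sets}
\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $t_*\le\max f$ be the infimum of the $t\in\R$ such that $W=0$ almost surely on $\{F>t\}$. Suppose that $t_*>-\infty$. Then $W=0$ almost surely on $\{F>t_*\}$. Hence the open sets $\{f>t_*\}\subset\M$ and $\{f'>t_*\}\subset\M'$ have the same closure $A$, possibly empty. The functions $v,v'$ vanish on $A$. The two manifolds have the same tangent spaces on $\{f>t_*\}$, and by continuity on $A$.

We claim that $v$ and $v'$ vanish near every local maximum of value at least $t_*$. Only the value $t_*$ needs an argument. Suppose that $X$ is within a small distance $\beta$ of a point $a\in A$. Then $Y$ is within $C\beta$ of $a+z$, where $z=(I-\Pi_a)Z$ is normal to both manifolds at $a$. Since $\pi'(a+z)=a$, we get $|X'-a|\le C\beta$. The same holds with $X$ and $X'$ exchanged.

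By Assumption \ref{as:3}, the set $\{f\ge t_*\}$ consists of $A$ and at most one isolated point, which is a local maximum. For small $\rho$, the set $\{f>t_*-\rho^2\}$ is therefore the union of a set that shrinks to $A$ and of the Morse disc $D_\rho$ of that maximum, taken to be empty if there is none. The same description applies to $f'$, and both discs stay away from $A$. Since $f(X)=f'(X')$, the previous paragraph shows that $\{X\in D_\rho\}=\{X'\in D_\rho'\}$ almost surely. So either both discs are empty or Lemma \ref{lem:anchor} applies. This proves the claim.

Choose $t<t_*$ so that $[t,t_*)$ contains no critical value of $f$ or $f'$, and let $G=e^{\tau F}\mathbf 1\{F>t\}$. Apply Lemma \ref{lem:tilt} on each manifold, with discs on which $v$ and $v'$ vanish. Together with Lemmas \ref{lem:energy} and \ref{lem:angle}, it gives
\[
\E[G|W|^2]\le C\,\E\big[G\big(v(X)^2+v'(X')^2\big)\big]\le\frac C\tau\,\E\big[G\big(|\nabla v(X)|^2+|\nabla v'(X')|^2\big)\big]\le\frac C\tau\,\E[G|W|^2],
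\]
with constants independent of $\tau$. For large $\tau$ we conclude that $W=0$ on $\{F>t\}$, contrary to the definition of $t_*$.

Thus $X=X'$ almost surely, and their supports $\M$ and $\M'$ coincide. The remaining assertions follow because $(X,Z,L)=(X',Z',L)$.
\end{proof}

\section{Distance Approximation}\label{sec:dist}
The weights $e^{\tau F}$ involve the unknown function $f$, which cannot be learned at the rate $J^{-1/2}$. In this section we show that, near a given model, they can be replaced by finitely many moment conditions that are linear in $L$. We then build an estimator from those conditions.

\subsection{Local Coordinates}
By Theorem \ref{thm:id} we may identify a model with the law $P$ of $(Y,L)$. We equip $\cP$ with the Wasserstein distance $W_1$.

\begin{lemma}\label{lem:compact}
The space $\cP$ is compact. For every $P_0\in\cP$ there is a compact $C^\infty$ submanifold $\N$ with the following properties. For $P$ near $P_0$, the map $\pi_\N:\M\to\N$ is a diffeomorphism, and its inverse $\gamma$ is uniformly bounded in $\cC^k$. As $P\to P_0$, the maps $\gamma$ and $g:=f\circ\gamma$ converge in $C^2(\N)$ to the corresponding maps $\gamma_0$ and $g_0$ of $P_0$.
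\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem and \eqref{eq:fed}, every sequence of models has a subsequence along which the manifolds converge, both in Hausdorff distance and in $C^2$ as local graphs. We may also assume that the extensions of $f$ converge locally in $C^2$, and that the laws of $(X,Z,L)$ converge weakly. The bound on the reach and condition (a) pass to the limit. So do the conditions on $p$ and on the conditional moments, since they can be tested against continuous functions. Condition (c) also passes to the limit, because a nondegenerate local maximum of the limit is a limit of local maxima. Thus $\cP$ is compact. If the laws of $(Y,L)$ converge to $P_0$, then by Theorem \ref{thm:id} every subsequential limit of $(\M,f)$ is $(\M_0,f_0)$.

Take for $\N$ a smooth submanifold so close to $\M_0$ in $C^2$ that $\pi_\N$ is smooth near $\M_0$ and maps $\M_0$ diffeomorphically onto $\N$. For nearby $\M$, the map $\pi_\N:\M\to\N$ is a local diffeomorphism onto $\N$, and it is injective by \eqref{eq:fed}. The remaining assertions follow from the inverse function theorem.
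\end{proof}

Fix $P_0$ and $\N$. For small $\kappa>0$, let $\cP_\kappa$ be an open neighborhood of $P_0$ on which
\[
\|\gamma-\gamma_0\|_{C^2}+\|g-g_0\|_{C^2}\le\kappa,
\]
and let $\mathfrak M_\kappa$ be the set of its manifolds. In the rest of this section the true model lies in $\cP_\kappa$. Constants may depend on $\cP$ and $P_0$, but not on $\kappa$, $n$, $J$ or the true model. Norms are taken on $\N$.

The point $\xi:=\pi_\N(X)$ has a density between two positive constants. Fields $\varphi:\N\to\R^d$ are evaluated at $\xi$ unless stated otherwise, and we put $[\varphi]:=|\varphi(\xi)|+|d\varphi(\xi)|$. Since $\M$ is uniformly transversal to the fibers of $\pi_\N$,
\begin{equation}\label{eq:trans}
|e|\le C\big(|(I-\Pi_{\gamma(\zeta)})e|+|\Pi^\N_\zeta e|\big)\qquad(e\in\R^d,\ \zeta\in\N),
\end{equation}
where $\Pi^\N_\zeta$ projects onto $T_\zeta\N$.

A candidate $\M'\in\mathfrak M_\kappa$ is described by $u:=\gamma'-\gamma$. This field is normal to $\N$, and $\|u\|_{C^2}\le2\kappa$, $\|u\|_{\cC^k}\le C$. We put $X'=\pi_{\M'}(Y)$, $Z'=Y-X'$, $\xi'=\pi_\N(X')$ and
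\[
\I[\varphi,u]:=\ip{\varphi(\xi')}{Z'}-\ip{\varphi(\xi)}{Z}.
\]

\subsection{Linearizing the Residuals}
Let $\sH=d\gamma^\top d\gamma-\ip Z{\nabla^2\gamma}$ be the Hessian of $\Phi:=\frac12|Y-\gamma(\cdot)|^2$ at its minimizer $\xi$. By \eqref{eq:growth}, $cI\le\sH\le CI$. Define
\[
\sT\varphi:=d\varphi^\top Z-d\gamma^\top\varphi\in T_\xi\N,\qquad \A[\varphi,u]:=\ip{\sT\varphi}{\sH^{-1}\sT u}-\ip\varphi u .
\]

\begin{lemma}\label{lem:lin}
Let $\kappa$ be small. For every point $Y$ within distance $\sigma$ of $\M$, every $\M'\in\mathfrak M_\kappa$ and every $C^2$ field $\varphi$:
\begin{enumerate}[(i)]
\item $|\xi'-\xi|+|X'-X|\le C[u]$, and $X'-X=u+d\gamma\,\sH^{-1}\sT u+O(\kappa[u])$;
\item $|\I[\varphi,u]|\le C\|\varphi\|_{C^1}[u]$;
\item $|\I[\varphi,u]-\A[\varphi,u]|\le C\big(\kappa[\varphi]+\|\varphi\|_{C^2}[u]\big)[u]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $\xi'$ minimizes $\Phi+\Psi$, where $\Psi=-\ip{Y-\gamma}{u}+\frac12|u|^2$. We have $\|\Psi\|_{C^2}\le C\kappa$ and $\nabla\Psi(\xi)=-\sT u+O(\kappa[u])$. By \eqref{eq:growth},
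\[
c|\xi'-\xi|^2\le\Phi(\xi')-\Phi(\xi)\le\Psi(\xi)-\Psi(\xi').
\]
The right side is at most $C\kappa$, so $\xi'=\exp_\xi\omega$ with $\omega$ small. It is then also at most $C[u]|\omega|+C\kappa|\omega|^2$, whence $|\omega|\le C[u]\le C\kappa$.

Expand the equation $\nabla(\Phi+\Psi)(\xi')=0$ in normal coordinates at $\xi$. Since $\Phi$ is bounded in $\cC^3$, we get $\sH\omega=\sT u+O(\kappa[u])$. Also $X'-X=\gamma(\xi')-\gamma(\xi)+u(\xi')=d\gamma\,\omega+u+O(\kappa[u])$. This proves (i). Finally,
\[
\I[\varphi,u]=\ip{\varphi(\xi')-\varphi(\xi)}{Z'}-\ip{\varphi(\xi)}{X'-X}.
\]
This gives (ii). For (iii), insert (i), $Z'=Z+O([u])$ and $\varphi(\xi')-\varphi(\xi)=d\varphi\,\omega+O(\|\varphi\|_{C^2}|\omega|^2)$.
\end{proof}

\subsection{Stability}
The linearized moment conditions, without and with labels, are
\[
a(\varphi,u):=\E\,\A[\varphi,u],\qquad a_L(\varphi,u):=\E\big[L\,\A[\varphi,u]\big]=\E\big[g(\xi)\A[\varphi,u]\big].
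\]
Both are bounded by $C\|\varphi\|_{H^1}\|u\|_{H^1}$.

Let $u$ be any $C^1$ field normal to $\N$. Differentiating $\Pi^\N u=0$ gives $|\Pi^\N du|\le C|u|$, and Assumption \ref{as:2} gives $\E[|\sT u|^2\mid\xi]\ge s^2|(I-\Pi_X)du|^2$. With \eqref{eq:trans} we obtain
\begin{equation}\label{eq:coer}
\E\big[\A[u,u]\mid\xi\big]\ge c[u]^2-C|u|^2 .
\end{equation}

Let $\Theta(\varphi)\in\R^K$ be the first $K$ coefficients of $\varphi$ in an orthonormal eigenbasis of the componentwise Laplacian on $\N$, whose eigenvalues we denote by $\nu_i$. Then $\|u\|_{L^2}^2\le|\Theta(u)|^2+\nu_{K+1}^{-1}\|u\|^2_{H^1}$. We fix $K$ so large that \eqref{eq:coer} implies
\begin{equation}\label{eq:finite}
\|u\|_{H^1}^2\le C\big(|a(u,u)|+|\Theta(u)|^2\big).
\end{equation}
Thus the unlabeled conditions leave at most $K$ free parameters. The next result says that finitely many labeled conditions determine them.

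\begin{proposition}\label{prop:stab}
There are a smooth function $w$ and a finite set $\cB$ of smooth fields on $\N$, depending only on $P_0$ and $\cP$, such that for all small $\kappa$ and all $C^1$ fields $u$ normal to $\N$,
\[
\|u\|_{H^1}^2\le C\big(|a(wu,u)|+S(u)^2\big),\qquad S(u):=\max_{b\in\cB}\big(|a(b,u)|+|a_L(b,u)|\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an estimate with exponential weights.} Let $w_0=e^{\tau g_0}$ and $\mathcal E=\E[w_0[u]^2]$. We use Lemma \ref{lem:tilt} for $g_0$, with $\Omega=\N$ and with $\mu$ the law of $\xi$. Applying it to each component of $u$, and using \eqref{eq:coer},
\begin{equation}\label{eq:s1}
\mathcal E\le C\big|\E[w_0\A[u,u]]\big|+\frac C\tau\,\mathcal E+C\sum_j\frac{|\bar u_j|^2}{\mu_\tau(D_j)},\qquad\bar u_j:=\E[w_0\chi_ju].
\end{equation}
The weight is Gaussian in the Morse chart, so $\int_{D_j}|\zeta-\zeta_j|^2d\mu_\tau(\zeta)\le C\mu_\tau(D_j)/\tau$. By the Cauchy--Schwarz inequality,
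\[
\epsilon_j:=\E\big[w_0\mathbf 1_{D_j}|\xi-\zeta_j|\,[u]\big]\quad\text{satisfies}\quad\epsilon_j^2\le C\mu_\tau(D_j)\,\mathcal E/\tau .
\]
If $e$ is a unit vector tangent to $\N$ at $\zeta_j$, then $|\ip eu|\le C|\xi-\zeta_j||u|$, so $|\ip e{\bar u_j}|\le C\epsilon_j$. If $e$ is a unit vector normal to $\M$ at $\gamma(\zeta_j)$, then $d\gamma^\top e$ vanishes at $\zeta_j$, and $\nabla\chi_j$ vanishes near $\zeta_j$. Hence $|\sT(\chi_je)|\le C\mathbf 1_{D_j}|\xi-\zeta_j|$, and the definition of $\A$ gives
\[
|\ip e{\bar u_j}|\le\big|\E[w_0\A[\chi_je,u]]\big|+C\epsilon_j .
\]
By \eqref{eq:trans} these two bounds control $|\bar u_j|$. So far no constant depends on $\tau$. We insert the bounds in \eqref{eq:s1} and fix $\tau$ large enough to absorb the terms $C\mathcal E/\tau$. With $e_1,\dots,e_d$ the standard basis, the result is
\begin{equation}\label{eq:s2}
\|u\|_{H^1}^2\le C\big|\E[w_0\A[u,u]]\big|+C\sum_{i,j}\big|\E[w_0\A[\chi_je_i,u]]\big|^2 .
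\end{equation}

\emph{Step 2: removing the weight.} By homogeneity assume $\|u\|_{H^1}=1$. For a scalar function $q$ we have the product rule
\[
\A[q\varphi,u]=q\,\A[\varphi,u]+\ip\varphi Z\ip{\nabla q}{\sH^{-1}\sT u}.
\]
With $q=g$ it shows that
\[
\mathcal K(\psi):=a(g\psi,u)-a_L(\psi,u)=\E\big[\ip\psi Z\ip{\nabla g}{\sH^{-1}\sT u}\big].
\]
No derivative of $\psi$ appears on the right, so $|\mathcal K(\psi)|\le C\|\psi\|_{L^2}$. Now let $\varphi$ be $u$ or one of the $\chi_je_i$. Since $\nabla w_0=\tau w_0\nabla g+O(\kappa)$, the product rule with $q=w_0$ gives
\begin{equation}\label{eq:s3}
\E[w_0\A[\varphi,u]]=a(w_0\varphi,u)-\tau\mathcal K(w_0\varphi)+O(\kappa).
\end{equation}

Let $\beta\in(0,1)$. The fields $w_0\varphi$ lie in a fixed ball of $H^1$. By Rellich's theorem, this ball has a finite $\beta$-net $\cB_1$ in $L^2$ made of smooth fields. We form $\cB$ by adding to $\cB_1$ smooth fields within $\beta$ in $H^1$ of each $w_0\chi_je_i$ and of each $g_0b$, $b\in\cB_1$. We choose $w$ smooth with $\|w-w_0\|_{C^1}\le\beta$. Then
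\begin{gather*}
|\mathcal K(w_0\varphi)|\le2S(u)+C\beta+C_\beta\kappa,\\
|a(w_0\chi_je_i,u)|\le S(u)+C\beta,\qquad|a(w_0u,u)|\le|a(wu,u)|+C\beta .
\end{gather*}
With \eqref{eq:s2} and \eqref{eq:s3}, this yields
\[
1\le C\big(|a(wu,u)|+S(u)+S(u)^2\big)+C\beta+C_\beta\kappa .
\]
Fix $\beta$ so that $C\beta\le1/4$, and take $\kappa$ so small that $C_\beta\kappa\le1/4$. The inequality $CS\le\frac14+C^2S^2$ completes the proof.
\end{proof}

\subsection{The Local Estimator}
Let $\hat\E_1$ be the average over the first $\lfloor J/2\rfloor$ observations, which are labeled. Let $\hat\E_2$ be the average over all the others, whose labels we ignore. Put
\[
h:=n^{-1/(2k+m-4)},\qquad\text{so that}\quad h^{k-1}\le Cr_n .
\]
Take a smooth partition of unity $\{\chi(\cdot/h-i)\}_{i\in\mathbb Z^d}$ of $\R^d$, with $\chi$ compactly supported. Let $V_h$ consist of the restrictions to $\N$ of the fields $\sum_i\chi(\cdot/h-i)q_i$, where the $q_i$ are $\R^d$-valued polynomials of degree less than $k$. Then $\dim V_h\le Ch^{-m}$. Given a field $\varphi$, we may take the $q_i$ to be Taylor polynomials of an extension of $\varphi$. This gives $\varphi_h\in V_h$ with
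\begin{equation}\label{eq:approx}
\|\varphi-\varphi_h\|_{C^1}\le Ch^{k-1}\|\varphi\|_{\cC^k}.
\end{equation}
For a candidate $\M'$ define
\[
\sR(\M'):=\max_{\varphi\in V_h,\ \|\varphi\|_{H^1}\le1}\hat\E_2\ip{\varphi(\xi')}{Z'},\qquad
\sQ(\M'):=\max_{b\in\cB}\big|\hat\E_1[L\ip{b(\xi')}{Z'}]\big| .
\]
The first statistic tests whether local averages of the residuals vanish. The second tests whether the residuals are uncorrelated with the labels. The estimator has two steps.
\begin{enumerate}
\item Divide $\R^K$ into cubes of side $J^{-1/2}$. For each cube, consider the $\M'\in\mathfrak M_\kappa$ with $\Theta(\gamma')$ in that cube. If there are any, select one that minimizes $\sR$ up to $1/n$. This gives a list $\mathcal S$ of at most $CJ^{K/2}$ manifolds.
\item Let $\hat\M$ minimize $\sR+\sQ$ over $\mathcal S$.
\end{enumerate}
The selections can be made measurably from countable dense subsets. The list $\mathcal S$ is independent of the observations in $\hat\E_1$.

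\subsection{Bounding Sampling Error}
We first evaluate the two statistics at the true manifold.

\begin{lemma}\label{lem:truth}
$\E\,\sQ(\M)^2\le C/J$ and $\E\,\sR(\M)^2\le Cr_n^2$.
\end{lemma}

\begin{proof}
The first bound holds because $\cB$ is finite and $\E[L\ip bZ]=\E[f(X)\ip bZ]=0$. For the second, choose a basis $(\varphi_i)$ of $V_h$ that is orthonormal in $H^1$ and orthogonal in $L^2$, ordered by decreasing $L^2$ norm. The min--max principle and Weyl's law give $\|\varphi_i\|_{L^2}^2\le(1+\nu_i)^{-1}\le Ci^{-2/m}$. Since $\ip{\varphi_i}Z$ is centered,
\[
\E\,\sR(\M)^2=\sum_i\E\big(\hat\E_2\ip{\varphi_i}Z\big)^2\le\frac Cn\sum_{i\le Ch^{-m}}i^{-2/m}\le Cr_n^2 .
\]
For $m\ge3$, the last step uses $h^{2-m}/n=h^{2k-2}$.
\end{proof}

The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:sample}
Let $\hat\E$ be the average over at least $n/2$ independent copies of $Y$, let $A$ be a function of $Y$ with $|A|\le1$, and let $\beta>0$ be small. With probability at least $1-C_\beta/n$, all $g_1,g_2$ in the unit ball of $\cC^{k-1}(\N)$ satisfy
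\[
\big|(\hat\E-\E)[A\,g_1(\xi)g_2(\xi)]\big|\le C\beta\,\big(\|g_1\|_{L^2}+h^{k-1}\big)\big(\|g_2\|_{L^2}+h^{k-1}\big).
\]
\end{lemma}

Write $N(\varphi):=\|\varphi\|_{H^1}+h^{k-1}$. The form $\A[\varphi,u]$ is a finite sum of terms $Ag_1g_2$, where $A$ is a fixed bounded function of $Y$, $g_1$ is an entry of $\varphi$ or $d\varphi$, and $g_2$ is an entry of $u$ or $du$. Hence, with probability at least $1-C_\beta/n$, all $\varphi,u$ in a fixed ball of $\cC^k$ satisfy
\begin{equation}\label{eq:ev1}
\big|\hat\E_2\A[\varphi,u]-a(\varphi,u)\big|\le C\beta N(\varphi)N(u),\qquad\hat\E_2\big([u]^2\big)\le CN(u)^2 .
\end{equation}

\begin{proposition}\label{prop:local}
If $\kappa$ is small enough, the parametrization $\hat\gamma$ of $\hat\M$ satisfies $\E\|\hat\gamma-\gamma\|_{H^1}^2\le C(J^{-1}+r_n^2)$ for every model in $\cP_\kappa$.
\end{proposition}

\begin{proof}
Let $\beta$ be a small constant, to be fixed below. The loss is bounded, so we may assume that $J$ is large. By Lemma \ref{lem:lin}(ii), for $b\in\cB$ the variable $L\,\I[b,u]$ is bounded and has second moment at most $C\|u\|_{H^1}^2$. Condition on $\mathcal S$, and apply Bernstein's inequality and a union bound. With probability at least $1-C/J$, all $\M'\in\mathcal S$ and $b\in\cB$ satisfy
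\begin{equation}\label{eq:ev2}
\big|(\hat\E_1-\E)[L\,\I[b,u]]\big|\le C\Big(\|u\|_{H^1}\sqrt{\frac{\log J}J}+\frac{\log J}J\Big)\le\beta N(u)+J^{-1/2}.
\end{equation}
We work on the event where \eqref{eq:ev1} and \eqref{eq:ev2} hold. Let $\M'\in\mathcal S$, and put $N=N(u)$ and $\varrho=\sR(\M')+\sR(\M)+h^{k-1}$.

\emph{The unlabeled conditions.} For $\varphi$ bounded in $\cC^k$, write $\varphi=\varphi_h+(\varphi-\varphi_h)$. The definition of $\sR$ controls the first part, and \eqref{eq:approx} with Lemma \ref{lem:lin}(ii) controls the second:
\[
\big|\hat\E_2\I[\varphi,u]\big|\le C\big(\sR(\M')+\sR(\M)\big)N(\varphi)+Ch^{k-1}N .
\]
By Lemma \ref{lem:lin}(iii), the difference $|\I[\varphi,u]-\A[\varphi,u]|$ is at most $C\kappa[u]^2$ for $\varphi\in\{u,wu\}$, and at most $C\kappa[u]$ for $\varphi\in\cB$. With \eqref{eq:ev1} we obtain, for $b\in\cB$,
\begin{equation}\label{eq:unl}
|a(u,u)|+|a(wu,u)|\le C\varrho N+C(\beta+\kappa)N^2,\qquad|a(b,u)|\le C\varrho+C(\beta+\kappa)N .
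\end{equation}

\emph{The labeled conditions.} Similarly $\E[L\,\I[b,u]]=a_L(b,u)+O(\kappa N)$. So \eqref{eq:ev2} gives
\begin{align}
|a_L(b,u)|&\le\sQ(\M')+\sQ(\M)+C(\beta+\kappa)N+J^{-1/2},\label{eq:lab1}\\
\sQ(\M')&\le\sQ(\M)+CN+J^{-1/2}.\label{eq:lab2}
\end{align}

\emph{Conclusion.} Let $\Xi=\sR(\M)+\sQ(\M)+h^{k-1}+J^{-1/2}$. Insert \eqref{eq:unl} in \eqref{eq:finite}, and insert \eqref{eq:unl} and \eqref{eq:lab1} in Proposition \ref{prop:stab}. For $\beta$ and $\kappa$ small, the terms in $N^2$ are absorbed, and every $\M'\in\mathcal S$ satisfies
\begin{equation}\label{eq:two}
N\le C\big(\sR(\M')+|\Theta(u)|+\Xi\big),\qquad N\le C\big(\sR(\M')+\sQ(\M')+\Xi\big).
\end{equation}
Let $\M^*\in\mathcal S$ be the manifold selected in the cube that contains $\Theta(\gamma)$. Then $\sR(\M^*)\le\sR(\M)+1/n$ and $|\Theta(u^*)|\le CJ^{-1/2}$. The first inequality in \eqref{eq:two} gives $N(u^*)\le C\Xi$, and \eqref{eq:lab2} gives $\sQ(\M^*)\le C\Xi$. By minimality, $\sR(\hat\M)+\sQ(\hat\M)\le C\Xi$. The second inequality in \eqref{eq:two} now gives $\|\hat\gamma-\gamma\|_{H^1}\le C\Xi$.

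Lemma \ref{lem:truth} bounds $\E\,\Xi^2$, and the excluded event contributes at most $C/J$.
\end{proof}

\section{From Local Stability to Global Estimates}\label{sec:global}
It remains to choose the neighborhood from the data, and to convert the $H^1$ bound into the losses of Theorem \ref{thm:up}.

\begin{proof}[Proof of Theorem \ref{thm:up}]
First let the model lie in $\cP_\kappa$, and put $u=\hat\gamma-\gamma$. By Lemma \ref{lem:lin}(i) and the triangle inequality, $\err(\delta_{\hat\M})\le C\|u\|_{H^1}$. Lemma \ref{lem:sample} for the whole sample gives $\frac1n\sum_i|\hat x_i-x_i|^2\le CN(u)^2$ with probability at least $1-C/n$. Interpolation between $L^2$ and $\cC^{k-1}$ gives
\[
\eta\le2\max_i|\hat x_i-x_i|\le C\|u\|_{C^1}\le C\|u\|_{H^1}^{(2k-2)/(2k-2+m)}.
\]
For the eigenvalues, pull both metrics back to $\N$. They are uniformly elliptic and bounded in $\cC^2$, and they differ pointwise by at most $C|du|$. By elliptic regularity, the first $\ell$ normalized eigenfunctions of either metric are bounded in $C^1$ by $C_\ell$. On their span, the two Rayleigh quotients differ by at most $C_\ell\|du\|_{L^1}$. The min--max principle, used in both directions, gives $|\Lambda_\ell(\hat\M)-\Lambda_\ell(\M)|\le C_\ell\|u\|_{H^1}$. Proposition \ref{prop:local} and Jensen's inequality now prove all the stated bounds on $\cP_\kappa$.

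By compactness, finitely many such neighborhoods cover $\cP$. Choose $\rho>0$ so that every $W_1$-ball of radius $4\rho$ in $\cP$ lies in one of them, and fix a finite $\rho$-net of $\cP$. Let $\tilde P$ be the net point nearest to the empirical law of the $J$ labeled pairs. We use the local estimator of a neighborhood that contains the ball of radius $4\rho$ about $\tilde P$.

Up to an error $\rho/2$, the distance $W_1$ is a maximum over finitely many bounded test functions. By Chebyshev's inequality, the empirical law is within $\rho$ of $P$ with probability at least $1-C/J$. In that case $W_1(\tilde P,P)\le3\rho$, so the chosen neighborhood contains $P$. The loss is then at most the sum of the losses of the finitely many local estimators whose neighborhoods contain $P$. On the complementary event, all the losses are bounded.
\end{proof}

\section{Lower Bounds}\label{sec:low}
We prove Theorem \ref{thm:low} by perturbing a sphere. After rescaling, which affects only $B$ and the constants, assume that $R=1/2$. It suffices to work in $\R^{m+1}$ with noise bounded by $\sigma/2$. If $d>m+1$, we append independent noise, uniform on the ball of radius $\sigma/2$ in $\R^{d-m-1}$. These coordinates carry no information and do not affect the projections.

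\subsection{Perturbed Spheres}
Let $\Sp$ be the unit sphere. For a scalar function $u$ that is small in $C^2(\Sp)$, let
\[
\M_u=\{(1+u(\omega))\omega:\omega\in\Sp\},
\]
with outer unit normal $\nu$ and shape operator $d\nu$. This convex hypersurface has reach at least $1/2$. We always use Bernoulli labels with $f(x)=\frac12+\frac14x_{m+1}$. This function satisfies condition (c) on every such $\M_u$ when $B$ is large.

Let $\zeta$ be a real random variable with a smooth even density that is positive exactly on $(-1,1)$. For $0<\lambda<\sigma/4$, let $q_\lambda(y)=\bar q_\lambda(|y|)$ be the density of $(1+\lambda\zeta)\omega$, where $\omega$ is uniform on $\Sp$ and independent of $\zeta$. At $x=(1+u(\omega))\omega$ put
\[
\sm_i(u,\lambda)(\omega):=\int_{-\sigma/2}^{\sigma/2}z^i\,q_\lambda(x+z\nu)\det(I+z\,d\nu)\,dz .
\]
This is a smooth function of $\lambda$, $\omega$ and the derivatives of $u$ at $\omega$ up to order two. If $Y$ has density $q_\lambda$, then its projection onto $\M_u$ has density $\sm_0$, and its signed distance to $\M_u$ has conditional moments $\sm_i/\sm_0$. So the noise is centered exactly when $\sm_1(u,\lambda)=0$. In particular $\sm_1(0,\lambda)=0$.

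\begin{lemma}\label{lem:bif}
There are $\lambda_*\in(0,\sigma/4)$, a zonal spherical harmonic $u_*\neq0$ of even degree $2j>0$, and for small $t$ solutions of $\sm_1(u_t,\lambda_t)=0$ such that $u_t=tu_*+o(t)$ in $\cC^k$ and $\lambda_t\to\lambda_*$.
\end{lemma}

\begin{proof}
To first order in $u$ we have $|x+z\nu|=1+z+u$ and
\[
\det(I+z\,d\nu)=(1+z)^m-z(1+z)^{m-1}(mu+\Delta u).
\]
Let $V(\lambda)=\E[\lambda^2\zeta^2/(1+\lambda\zeta)]$. Since $\E\zeta=0$, we also have $V(\lambda)=-\E[\lambda\zeta/(1+\lambda\zeta)]$. The density of $\lambda\zeta$ is $|\Sp|\,\bar q_\lambda(1+z)(1+z)^m$, so integration by parts gives
\[
|\Sp|\int z\,\bar q_\lambda'(1+z)(1+z)^m\,dz=-(1-mV).
\]
Therefore
\[
|\Sp|\,D_u\sm_1(0,\lambda)u=-(1-mV)u-V(mu+\Delta u)=-\big(u+V(\lambda)\Delta u\big).
\]
Now $V(0+)=0$ and $V'(\lambda)=\E[\lambda\zeta^2(2+\lambda\zeta)/(1+\lambda\zeta)^2]>0$. For $j$ large we can thus choose $\lambda_*$ with $V(\lambda_*)\Lambda_*=1$, where $\Lambda_*=2j(2j+m-1)$.

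We use the Crandall--Rabinowitz theorem \cite[Theorem 1.7]{CR}. Let $\Phi(u,\lambda)$ be a $C^2$ map between Banach spaces with $\Phi(0,\lambda)=0$. Suppose that $D_u\Phi(0,\lambda_*)$ has kernel $\R u_*$, and that its range has codimension one and does not contain $D_\lambda D_u\Phi(0,\lambda_*)u_*$. The theorem states that $\Phi$ then has zeros $(tu_*+o(t),\lambda_*+o(1))$ for small $t$.

Take $\Phi=\sm_1$, as a map from $C^{k+2,1/2}$ to $C^{k,1/2}$, restricted to functions invariant under the orthogonal maps that fix the last basis vector. The linearization at $\lambda_*$ is elliptic and self-adjoint. Its kernel is spanned by the zonal harmonic $u_*$ of degree $2j$, and its range consists of the functions orthogonal to $u_*$. The mixed derivative sends $u_*$ to a nonzero multiple of itself, so the theorem applies.
\end{proof}

From now on $\lambda$ is close to $\lambda_*$, and $\|u\|_{\cC^k}\le\kappa$ for a small $\kappa$. Then $\sm_0$ and $\sm_2$ lie between positive constants, and $q_\lambda\ge c$ on the shell $\{\,||y|-1|\le\lambda_*/2\,\}$. Let $\|\cdot\|_*$ be the $L^2$ norm for Lebesgue measure on pairs of points of this shell.

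\begin{lemma}\label{lem:sep}
If $\|u\|_{\cC^k},\|u'\|_{\cC^k}\le\kappa$ and $v=u'-u$, then
\[
\|\delta_{\M_{u'}}-\delta_{\M_u}\|_*\ge c\|\nabla v\|_{L^2}-C\kappa\|v\|_{H^1}.
\]
\end{lemma}

\begin{proof}
Use the coordinates $y=(1+u(\omega))\omega+z\nu$ with $|z|\le\lambda_*/4$. These points lie in the shell, and Lebesgue measure is comparable to $d\omega\,dz$. Apply Lemma \ref{lem:lin}(i) with $\N=\Sp$, $\M=\M_u$ and the field $v(\omega)\omega$. Here $\sH=(1+z)I+O(\kappa)$ and $\sT(v\omega)=z\nabla v+O(\kappa[v])$, so
\[
\pi_{\M_{u'}}(y)-\pi_{\M_u}(y)=v\,\omega+\frac z{1+z}\nabla v+O(\kappa[v]).
\]
Consider pairs $(y,\tilde y)$ with $|\omega-\tilde\omega|\ge1$, and let $e=(\omega-\tilde\omega)/|\omega-\tilde\omega|$. Up to an error of norm $C\kappa\|v\|_{H^1}$, the difference of the two similarities is $\frac z{1+z}\ip e{\nabla v(\omega)}$ plus terms that do not depend on $z$. The integral of its square in $z$ is therefore at least $c\ip e{\nabla v(\omega)}^2$. By symmetry, integrating over $\tilde\omega$ gives a positive multiple of $|\nabla v(\omega)|^2$.
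\end{proof}

\subsection{The Number of Labels}
By Lemma \ref{lem:bif}, the density $q_{\lambda_t}$ is the law of $Y$ in two models, one with manifold $\Sp$ and one with manifold $\M_{u_t}$. Both belong to $\cP$ for large $B$ and small $t>0$. By Lemma \ref{lem:sep}, their hidden similarities are at least $ct$ apart in $L^2(P_Y\otimes P_Y)$. This proves Theorem \ref{thm:low}(i).

Given $Y$, the two class probabilities differ by at most $Ct$ and stay away from $0$ and $1$. The squared Hellinger distance between the laws of the whole data set is thus at most $CJt^2$, whatever $n$ is. Take $t=c_1(J+1)^{-1/2}$ with $c_1$ small. The total variation distance is then at most $1/2$, and Le Cam's two-point argument \cite[Chapter 2]{Tsy} gives the term $c/(J+1)$ in (ii).

The same argument proves (iii), once we find $\ell$ with $|\Lambda_\ell(\M_{u_t})-\Lambda_\ell(\Sp)|\ge ct$ for small $t>0$. The metric of $\M_{u_t}$ is $e^{2tu_*}$ times the round metric, up to a relative error $o(t)$ that changes each eigenvalue by $o(t)$. Consider the eigenvalue $\Lambda=j(j+m-1)$ of $\Sp$. By first-order perturbation theory, the derivatives of its branches are the eigenvalues of the following quadratic form on its eigenspace:
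\[
\phi\mapsto\int u_*\big((m-2)|\nabla\phi|^2-m\Lambda\phi^2\big)=-\Big(2\Lambda+\frac{m-2}2\Lambda_*\Big)\int u_*\phi^2 .
\]
Here we used $|\nabla\phi|^2=\frac12\Delta(\phi^2)+\Lambda\phi^2$. If $\phi$ is zonal of degree $j$, then $\phi^2$ is a polynomial of exact degree $2j$ in $\omega_{m+1}$, so $\int u_*\phi^2\ne0$. For $m\ge2$ the form is therefore nonzero. Hence the largest or the smallest eigenvalue of the cluster moves by at least $ct$.

\subsection{The Number of Points}
It remains to obtain the term $r_n^2$ in (ii). We may assume that all points are labeled. We may also assume that $m\ge2$, since $1/n\le2/(J+1)$. Fix $\lambda=\lambda_*$ and let $b_u=\sm_1/\sm_2$, so that $b_0=0$. In the normal coordinates of $\M_u$, define the probability density
\[
q^u(x+z\nu)\ \propto\ q_{\lambda_*}(x+z\nu)\,\big(1-b_u(\omega)z\big).
\]
The noise is centered for $\M_u$ because $\sm_1-b_u\sm_2=0$. For small $\kappa$ we have $\frac12q_{\lambda_*}\le q^u\le2q_{\lambda_*}$. So we obtain a model $P_u\in\cP$, in which $\err(\hat\delta)\ge c\|\hat\delta-\delta_{\M_u}\|_*$.

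Let $v=u'-u$. By Lemma \ref{lem:lin}(i), the coordinates $(\omega,z)$ of a point relative to $\M_u$ and to $\M_{u'}$ differ by at most $C[v]$, and so do its two class probabilities. The function $b_{u'}$ is uniformly Lipschitz because $k\ge3$, and $|b_u-b_{u'}|\le C(|v|+|\nabla v|+|\nabla^2v|)$ pointwise. The unnormalized factors $1-bz$ thus differ by at most $C\|v\|_{H^2}$ in $L^2(q_{\lambda_*})$, and the normalizing constants obey the same bound. Hence the squared Hellinger distance between $P_u$ and $P_{u'}$ is at most $C\|v\|_{H^2}^2$.

Suppose that finitely many functions $\psi_i$ have mean zero and mutually orthogonal gradients, and that
\[
\|\psi_i\|_{H^2}^2\le c_1/n,\qquad\|u_\vartheta\|_{\cC^k}\le\kappa\quad\text{for all }u_\vartheta=\sum_i\vartheta_i\psi_i,\ \vartheta_i=\pm1 .
\]
Given $\hat\delta$, let $\hat\vartheta$ minimize $\|\hat\delta-\delta_{\M_{u_\vartheta}}\|_*$. For small $\kappa$, Lemma \ref{lem:sep} and the Poincar\'e inequality show that, under $P_{u_\vartheta}$,
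\[
\sum_i\|\nabla\psi_i\|_{L^2}^2\,\mathbf 1\{\hat\vartheta_i\ne\vartheta_i\}\le C\err(\hat\delta)^2 .
\]
If $c_1$ is small, changing one sign changes the law of the data by at most $1/2$ in total variation. Assouad's argument \cite[Chapter 2]{Tsy} then shows that, for uniformly random signs, each $\hat\vartheta_i$ is wrong with probability at least $1/4$. The minimax risk is therefore at least $c\sum_i\|\nabla\psi_i\|_{L^2}^2$.

For $m\ge3$, take about $h^{-m}$ disjointly supported mean-zero bumps of width $h$ and height $c_2h^k$, with $c_2$ small. Then $\|\psi_i\|_{H^2}^2\le Cc_2^2h^{2k-4+m}=Cc_2^2/n$ and $\sum_i\|\nabla\psi_i\|_{L^2}^2\ge ch^{2k-2}=cr_n^2$.

For $m=2$, let $\phi_1,\phi_2,\dots$ be the nonconstant orthonormal spherical harmonics, with eigenvalues $\nu_i\asymp i$. Take $\psi_i=c_2n^{-1/2}\nu_i^{-1}\phi_i$ for $i\le n^\alpha$. The norms $\|\phi_i\|_{\cC^k}$ grow polynomially in $i$, so the conditions hold for small $\alpha,c_2>0$. Moreover, $\sum_i\|\nabla\psi_i\|_{L^2}^2=c_2^2n^{-1}\sum_i\nu_i^{-1}\ge c(\log n)/n$. This completes the proof of Theorem \ref{thm:low}.\qed

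\appendix
\section{Sampling Products of Smooth Functions}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $t=\beta h$, and partition $\N$ into the Voronoi cells of a maximal $t$-separated set. There are at most $Ct^{-m}$ cells. Each cell $V$ contains the geodesic ball of radius $t/2$ about its center and lies in the ball of radius $t$. On $V$ we use normal coordinates divided by $t$.

By Bernstein's inequality, outside an event of probability $Ct^{-m}\exp(-c\beta^2nt^m)$ we have
\[
\hat\E\,\mathbf 1_V(\xi)\le Ct^m,\qquad\big|(\hat\E-\E)[A\,\mathbf 1_V(\xi)\,q(\xi)]\big|\le\beta t^m
\]
for every cell $V$ and every monomial $q$ of degree at most $2k-4$. Since $k\ge3$, the quantity $nh^m$ is a positive power of $n$. So this probability is at most $C_\beta/n$.

On each cell write $g_i=q_{i,V}+O(t^{k-1})$, where $q_{i,V}$ is the Taylor polynomial of degree $k-2$. Let $c_{i,V}$ be the norm of its coefficient vector. Norms on polynomials of bounded degree are equivalent, so $t^mc_{i,V}^2\le C\int_Vq_{i,V}^2$. Summing over the cells,
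\[
\sum_Vt^mc_{i,V}^2\le C\big(\|g_i\|_{L^2}+h^{k-1}\big)^2 .
\]
The deviation to be estimated is at most
\[
C\sum_Vt^m\Big(\beta\,c_{1,V}c_{2,V}+t^{k-1}(c_{1,V}+c_{2,V})+t^{2k-2}\Big).
\]
The Cauchy--Schwarz inequality and $t^{k-1}\le\beta h^{k-1}$ give the stated bound.
\end{proof}

\end{document}
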